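# Fair Kernel K-Means: Tight Approximability from One Attribute to Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair kernel k-means, introduced by Zhou, Li and Du, maximizes the kernel k-means trace objective for the indefinite matrix $K-\lambda GG^T$. Known constant-factor guarantees for fair k-means concern the clustering cost, and they say nothing about the explained variance unless the optimum already explains most of it. We determine, up to absolute constants, the approximability of the trace objective for arbitrary kernels and arbitrarily many clusters and groups. Normalize the total variance to at most one, and suppose the optimum is at least $\delta$. With one protected attribute, the best polynomial-time ratio is $\Theta(\log(1/\delta)/\log\log(1/\delta))$ for every $\lambda\ge1$. With many attributes, it is $\Theta(\log(\lambda/\delta)/\log\log(\lambda/\delta))$. If perfect fairness is imposed as a constraint, one attribute admits a constant ratio. With many attributes, the variance that can be explained efficiently is then $\Theta(\delta^2/\log(1/\delta))$. The algorithms return soft clusterings, which can be discretized with an explicit additive loss in fairness. The lower bounds are NP-hardness results.

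## 1 Introduction

Kernel k-means seeks clusters that explain as much as possible of the variance of the data in a feature space. When the data describe people, each cluster should also contain the protected groups in their population proportions [2, 3]. Zhou, Li and Du [1] observed that both goals fit into one trace objective, obtained by subtracting a multiple of the group co-membership matrix from the kernel. They optimize it by local search, with no guarantee on the value reached. It is natural to ask how well this objective can be optimized, and whether regularizing is computationally easier than enforcing fairness.

Existing approximation algorithms do not answer these questions. Suppose the total variance is $1$ and the best fair clustering explains $\delta$. A $\rho$-approximation of the cost is only guaranteed to explain $1-\rho(1-\delta)$. For general fairness constraints, ratios below $3$ are NP-hard [6], so this guarantee is empty for every $\delta\le2/3$. Making the fair kernel positive semidefinite by adding $\alpha I$, as in [1], does not help. It adds $\alpha(n-k)$ to the cost of every partition into $k$ clusters, which further weakens any multiplicative guarantee.

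We answer both questions. Let $\tau(x)$ be the least integer $T\ge1$ with $T!\ge x$, so that $\tau(x)=\Theta(\log x/\log\log x)$. Table 1 summarizes the results.

**Table 1:** The value attainable in polynomial time when the optimum is at least a constant $\delta$. Every entry is achieved by an algorithm and is optimal up to an absolute constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

| | Regularizer, $\lambda\ge1$ | Perfect fairness |
|---|---|---|
| One attribute (disjoint groups) | $\Theta(\delta/\tau(1/\delta))$ | $\Theta(\delta)$ |
| Many attributes (overlapping groups) | $\Theta(\delta/\tau(\lambda/\delta))$ | $\Theta(\delta^2/\log(1/\delta))$ |

Our contributions are the following.

- We give what are, to our knowledge, the first approximation algorithms for the objective of [1]. Their ratios do not depend on the numbers of points, clusters or groups.
- We prove matching hardness. With many attributes, the optimal ratio grows as $\log\lambda/\log\log\lambda$ even when the optimum is at least $1/10$.
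- We show that the comparison between regularizers and constraints reverses. With one attribute the constraint is easier. With many attributes and fixed $\lambda$, the regularizer loses a sublogarithmic factor in $1/\delta$, while the constraint loses a superlinear one.
- We show that any fixed tolerance in the constraint, such as the 80% rule, restores a constant ratio for arbitrarily overlapping groups.

## 2 Related Work and Preliminaries

Inputs are rational. The letters $c_0$ and $C$ denote positive absolute constants, and $\mathbf 1$ is the all-ones vector.

### 2.1 Kernel K-means

Let $K\succeq0$ be an $n\times n$ kernel matrix, and let $\varphi_1,\dots,\varphi_n$ be its feature vectors after centering. We assume $\frac1n\sum_i\|\varphi_i\|^2\le1$, which holds whenever $K_{ii}\le1$. For $y\in\mathbb R_{\ge0}^n$, put

$$s(y)=\frac1n\sum_iy_i,\qquad \Phi(y)=\frac1n\sum_iy_i\varphi_i,\qquad V(y)=\frac{\|\Phi(y)\|^2}{s(y)},$$

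with $V(0)=0$. For every vector $m$,

$$V(y)\ge2\langle\Phi(y),m\rangle-s(y)\|m\|^2.\tag{1}$$

The gap in (1) is $s(y)$ times the squared distance from $m$ to the centroid $\Phi(y)/s(y)$.

A *soft clustering* is a nonnegative matrix $Y$ with $n$ rows, each summing to one. It is a *soft $k$-clustering* if it has at most $k$ columns, and a *partition* if in addition its entries are $0$ or $1$. Its *explained variance* $V(Y)$ is the sum of $V$ over its columns. By Cauchy–Schwarz, $V(Y)\le1$.

Khot and Naor [10] approximate a different kernel clustering objective, which has a positive semidefinite kernel and no division by cluster sizes. Bhaskara et al. [11] study indefinite ratio objectives for a single signed set. Guarantees stated as a function of the optimal gain are familiar from Max-Cut [12, 13].

### 2.2 Fair Clustering

There are $a\ge1$ protected attributes, each of which partitions the data into nonempty groups. Let $G$ be the point–group incidence matrix. Its rows $G_i$ have $a$ ones each, and their mean $p$ lists the group proportions. The mass of group $g$ in $y$ is $x_g(y)=\frac1n\sum_{i\in g}y_i$.

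**Definition 1** ([2]). For $0<\beta\le1$, a soft clustering is *$\beta$-fair* if $\beta p_gs(y)\le x_g(y)\le p_gs(y)/\beta$ for every column $y$ and group $g$. It is *perfectly fair* if it is $1$-fair.

Put $\psi_i=(G_i-p)/\sqrt a$. These vectors have mean zero, and any two points of their convex hull are at squared distance at most $2$. Define $\Psi$ and $R$ from the $\psi_i$ exactly as $\Phi$ and $V$ were defined from the $\varphi_i$. Then (1) also holds for $R$, and $R(Y)=0$ exactly when $Y$ is perfectly fair. The regularized objective is

$$F_\lambda(Y)=V(Y)-\lambda R(Y).$$

**Remark 1.** Let $K_\lambda=K-\frac\lambda aGG^T$. For a partition without empty columns,

$$nF_\lambda(Y)=\operatorname{Tr}\big(Y^TK_\lambda Y(Y^TY)^{-1}\big)-\mathbf 1^TK_\lambda\mathbf 1/n .$$

For $a=1$, this is the objective in Eq. (13) of [1], minus its value on a single cluster. For $a>1$, the regularizer is averaged over the attributes.

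Fair clustering was introduced by Chierichetti et al. [3]. Constant-factor approximations of the cost, with soft assignments or additive violations, appear in [2, 4, 5]. Cheng et al. [6] obtain the ratio $2\rho+1+\varepsilon$ from any $\rho$-approximation for k-means, and show that $3$ is the threshold in fixed dimension. Approximation schemes with running time exponential in $k$ are also known [7]. Other ways to build fairness into the objective or the dissimilarities are studied in [8, 9].

## 3 Methodology

All our algorithms solve one relaxation and sample $k-1$ of its clusters. They differ in how they repair the overlaps among the sampled clusters. The repair must scale $V$ and $R$ by almost the same factor, because $F_\lambda$ may be a small difference of two large terms.

### 3.1 Relaxation

The *width* of a soft clustering $X$ is $\sum_c\max_iX_{ic}$. We relax "at most $k$ columns" to "width at most $k$". This is the usual facility-location relaxation, applied to the candidate centers of Inaba et al. [14]. Running times below omit a factor polynomial in the input length.

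**Lemma 1.** *Let $0<\varepsilon\le1$, and suppose some soft $k$-clustering has $F_\lambda\ge\delta$. In time $n^{O(1/\varepsilon)}$ one can find a soft clustering $X$ of width at most $k$ with $F_\lambda(X)\ge\delta-\varepsilon$. In time $n^{O(k/\varepsilon)}$ one can find such an $X$ with at most $k$ columns. Both statements remain true if all clusterings are required to be $\beta$-fair.*

**Proof.** Let $q=\lceil2/\varepsilon\rceil$, and let $\mathcal C$ be the set of means of $q$-tuples of feature vectors. Over columns $X_c\ge0$, $c\in\mathcal C$, maximize

$$\sum_{c\in\mathcal C}\Big(2\langle\Phi(X_c),c\rangle-s(X_c)\|c\|^2-\lambda R(X_c)\Big)$$

subject to $\sum_cX_{ic}=1$, $X_{ic}\le z_c$ and $\sum_cz_c\le k$. Add the linear constraints of Definition 1 if they are required. The objective is concave, Lipschitz and computable from $K$ and $G$. The ellipsoid method therefore finds a feasible point within $\varepsilon/2$ of the optimum. By (1), the objective is at most $F_\lambda(X)$.

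Now take a column $y$ of the promised clustering, and draw $q$ points independently with probabilities proportional to $y$. Use their mean as $m$ in (1). The expected gap is at most $\frac1{qn}\sum_iy_i\|\varphi_i\|^2$, and these bounds sum to at most $1/q$. Merging columns that receive the same center preserves fairness and does not increase $R$. So the program has a solution on at most $k$ centers with value at least $\delta-\varepsilon/2$.

For the second statement, solve the program on every set of at most $k$ centers. ∎

### 3.2 Sampling

The next lemma is a contention resolution step in the spirit of [15, 16]. Its useful feature is that every coordinate survives at exactly the same rate.

**Lemma 2.** *Let $X$ have width at most $k$, where $k\ge2$. Let $T\ge1$ be an integer, and put $\nu=(k-1)/(2k)\ge1/4$. One can sample independent vectors $w_1,\dots,w_{k-1}$, each a multiple of a column of $X$, and compute vectors $0\le w_j'\le w_j$, with the following properties. Write $s_j=s(w_j)$ and $Z=\|\sum_j\Psi(w_j)\|^2$.*

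1. *Always $s_j\le1/k$ and $\sum_jw'_j\le T\mathbf 1$.*
2. *$\mathbb E[w'_j\mid w_j]=(1-\eta)w_j$ for a number $\eta\le2^{-T}/T!$.*
3. *$\mathbb E\sum_js_j=\nu$, $\ \mathbb E\sum_jV(w_j)=\nu V(X)$, and $\mathbb E\sum_jR(w_j)=\nu R(X)$.*
4. *$\mathbb E\sum_jV(w'_j)\ge(1-\eta)\nu V(X)$ and $\mathbb EZ\le\nu R(X)/k$.*

*The same holds when the weights $1/n$ of the points are replaced by any positive probabilities.*

**Proof.** Delete zero columns and let $z_c=\max_iX_{ic}$. Choose probabilities $\pi_c\ge(z_c/k+s(X_c))/2$, which is possible because the right sides sum to at most one. Let $w_j=X_c/(2k\pi_c)$ with probability $\pi_c$. Then $w_j\le\mathbf 1$, $s_j\le1/k$ and $\mathbb Ew_j=\mathbf 1/(2k)$. Property 3 follows because $s$, $V$ and $R$ are homogeneous of degree one.

Given the samples, let $\xi_{ij}$ be independent Bernoulli variables with means $w_{ij}$. Define

$$w'_{ij}=w_{ij}\,\Pr\nolimits_\xi\Big[\sum_{l\ne j}\xi_{il}<T\Big],$$

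which can be computed by dynamic programming. With $\Xi=\sum_l\xi_{il}$, we have $\sum_jw'_{ij}=\mathbb E_\xi[\Xi\cdot1_{\Xi\le T}]\le T$.

Averaged over the other samples, $\sum_{l\ne j}\xi_{il}$ has law $\mathrm{Bin}(k-2,1/(2k))$ for every $i$. Let $\eta$ be the probability that this variable is at least $T$. Then $\eta\le\binom{k-2}{T}(2k)^{-T}\le2^{-T}/T!$, which gives property 2.

For property 4, apply (1) to $w'_j$ with $m$ equal to the centroid of $w_j$, and use property 2. Finally, the $\Psi(w_j)$ are independent with mean zero, so $\mathbb EZ=\mathbb E\sum_js_jR(w_j)\le\nu R(X)/k$. ∎

Below we build columns $y_1,\dots,y_{k-1}$ from these samples and add the *remainder* $y_0=\mathbf 1-\sum_{j\geq1}y_j$. It suffices to bound expectations. A random variable that is at most $1$ and has mean $\mu>0$ exceeds $0.9\mu$ with probability at least $0.1\mu$, so we can repeat and keep the best outcome. A positive optimum forces $k\ge2$.

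### 3.3 Fairness as a Regularizer

**Theorem 1.** *Let $\lambda\ge0$, and suppose some soft $k$-clustering has $F_\lambda\ge\delta>0$. In time $n^{O(1/\delta^2)}$, with high probability, one can find a soft $k$-clustering $Y$ with*

1. *$F_\lambda(Y)\ge c_0\,\delta/\tau((1+\lambda)/\delta)$, for any number of attributes;*
2. *$F_\lambda(Y)\ge c_0\,\delta/\tau(1/\delta)$, if $a=1$.*

**Proof.** Apply Lemma 1 with $\varepsilon=\delta/4$. If $k<8/\delta$, its second statement finishes the proof. Otherwise take $X$ of width at most $k$ with $F_\lambda(X)\ge3\delta/4$. Note that $\lambda R(X)\le V(X)\le1$. Apply Lemma 2 with an integer $T\ge3$ chosen below.

*Part 1.* Put $y_j=w'_j/T$ and $d=\sum_js(w_j-w'_j)$. Then $d\le1$ and $\mathbb Ed=\eta\nu$.

Apply (1) for $R$ to $w_j$, with $m$ the $\psi$-centroid of $w'_j$ (or $m=0$ if $w'_j=0$). Since $2\langle\psi_i,m\rangle-\|m\|^2\ge-\|\psi_i-m\|^2\ge-2$, we get

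$$R(w'_j)\le R(w_j)+2s(w_j-w'_j).$$

The remainder has $s(y_0)\ge1-1/T$ and $\Psi(y_0)=-\frac1T\sum_j\Psi(w'_j)$. Hence

$$R(y_0)\le\frac{2Z+4d^2}{T(T-1)}\le\frac{Z+2d}{T}.$$

Therefore $T\,R(Y)\le\sum_jR(w_j)+Z+4d$. Lemma 2 gives

$$\mathbb EF_\lambda(Y)\ge\frac\nu T\Big(F_\lambda(X)-\frac1k-(1+4\lambda)\eta\Big).$$

Some $T=O(\tau((1+\lambda)/\delta))$ makes $(1+4\lambda)\eta\le\delta/8$. The expectation is then at least $\delta/(8T)$.

*Part 2.* We refill each $w'_j$ to its original mass so that no group moves further from its fair share. Write $x_g=x_g(w_j)$ and $x'_g=x_g(w'_j)$. Choose numbers $x''_g$ with sum $s_j$ such that

$$\max\{x'_g,\min(x_g,p_gs_j)\}\le x''_g\le\max\{x'_g,p_gs_j\}.\tag{2}$$

This is possible because the lower bounds sum to at most $\sum_gx_g=s_j$, and the upper bounds sum to at least $s_j$. Each $x''_g$ lies between $x_g$ and $p_gs_j$, and $0\le x''_g-x'_g\le p_gs_j$.

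Let $h_j$ equal $(x''_g-x'_g)/p_g$ on group $g$, so that $0\le h_j\le s_j\mathbf 1$. Put

$$w''_j=w'_j+h_j,\qquad y_j=w''_j/(T+1).$$

Then $s(w''_j)=s_j$, $y_0\ge0$ and $s(y_0)\ge T/(T+1)$.

The $g$-th coordinate of $\Psi(w''_j)$ is $x''_g-p_gs_j$. It lies between $0$ and the corresponding coordinate of $\Psi(w_j)$. So $e_j=\Psi(w_j)-\Psi(w''_j)$ satisfies

$$R(w''_j)\le R(w_j)-\|e_j\|^2/s_j.$$

These savings pay for the bias in the remainder. By Cauchy–Schwarz and $\sum_js_j\le1$,

$$R(y_0)\le\frac{2Z+2\sum_j\|e_j\|^2/s_j}{T(T+1)}.$$

Adding the two bounds gives $(T+1)R(Y)\le\sum_jR(w_j)+Z$.

For the variance, let $m_j$ be the centroid of $w_j$. We have $\|\Phi(h_j)\|^2\le s(h_j)s_j$ by Cauchy–Schwarz, and $\mathbb E[s(h_j)\mid w_j]=\eta s_j$. Thus (1) gives

$$\mathbb E[V(w''_j)\mid w_j]\ge(1-2\eta)V(w_j)-2\sqrt\eta\,s_j\|m_j\|.$$

Using $2s_j\|m_j\|\le s_j+V(w_j)$ and summing, we obtain

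$$\mathbb EF_\lambda(Y)\ge\frac{\nu}{T+1}\Big(F_\lambda(X)-\frac1k-4\sqrt\eta\Big).$$

Some $T=O(\tau(1/\delta))$ makes $4\sqrt\eta\le\delta/8$, and the expectation is at least $\delta/(8(T+1))$. ∎

**Remark 2.** Part 1 uses only the centering and the diameter of the $\psi_i$. It therefore applies to any indefinite kernel $K-\lambda K'$ with $K'\succeq0$ and $K'_{ii}\le1/2$.

### 3.4 Fairness as a Constraint

**Theorem 2.** *Suppose some $\beta$-fair soft $k$-clustering has $V\ge\delta>0$. In time $n^{O(1/\delta)}$, with high probability, one can find a $\beta$-fair soft $k$-clustering $Y$ with*

1. *$V(Y)\ge\delta/20$, if $a=1$ and $\beta=1$;*
2. *$V(Y)\ge c_0(1-\beta)^2\delta$, for all $a$ and $\beta$;*
3. *$V(Y)\ge c_0\,\delta^2/\log(2/\delta)$, for all $a$ and $\beta$.*

**Proof.** Lemma 1 with $\lambda=0$ gives a $\beta$-fair $X$ of width at most $k$ with $v:=V(X)\ge0.9\delta$.

*Part 1.* Use the refill (2) with $T=2$. Now $x''_g=p_gs_j$, so each $y_j$ is perfectly fair, and so is the remainder. Also $\mathbb E[h_j\mid w_j]=\eta s_j\mathbf 1$ and $\Phi(\mathbf 1)=0$. Jensen's inequality gives $\mathbb E[V(w''_j)\mid w_j]\ge(1-\eta)^2V(w_j)$. Since $\eta\le1/8$, we get $\mathbb EV(Y)\ge49v/768>v/16$. Repetition yields at least $0.81\delta/16>\delta/20$.

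*Part 2.* Let $\gamma=1-\beta$ and $T=1$. Put $y_j=(\gamma w'_j+s_j\mathbf 1)/2$. We have $0\le x_g(w'_j)/p_g\le s_j/\beta$ and $0\le s(w'_j)\le s_j$, so

$$\beta\le\frac1{1+\gamma}\le\frac{x_g(y_j)}{p_gs(y_j)}\le1+\frac\gamma\beta=\frac1\beta .$$

The entries of $y_0$ lie in $[\zeta-\gamma/2,\zeta]$, where $\zeta=1-\frac12\sum_js_j\ge\frac12$. This interval is contained in $[\beta\zeta,\zeta]$, so $y_0$ is $\beta$-fair too. Finally, $s(y_j)\le s_j$ and $\Phi(y_j)=\gamma\Phi(w'_j)/2$. Jensen's inequality gives $\mathbb EV(Y)\ge\gamma^2(1-\eta)^2\nu v/4\ge\gamma^2v/64$.

*Part 3.* As in [3, 5], we cluster the fair columns of $X$. Regard column $c$ as a new data point with weight $s_c=s(X_c)$ and feature $m_c=\Phi(X_c)/s_c$. If $U$ is a soft clustering of the new data, then $XU$ is $\beta$-fair and $V(XU)=V(U)$. By Lemma 2 with $T=1$, it suffices to find $U$ of width at most $k$ with $V(U)=\Omega(v^2/\log(2/v))$.

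We let the *original points* index the clusters of $U$. Put

$$z_c=\max_iX_{ic},\qquad t_c=z_c/s_c,\qquad k_i=\sum_cX_{ic}t_c.$$

Then $\frac1n\sum_ik_i=\sum_cz_c\le k$. Let $\mathcal C_{i0}=\{c:t_c\le k_i\}$, and for $l\ge1$ let $\mathcal C_{il}=\{c:2^{l-1}k_i<t_c\le2^lk_i\}$. Define

$$\rho_{il}=\sum_{c\in\mathcal C_{il}}X_{ic},\qquad b_{il}=\sum_{c\in\mathcal C_{il}}X_{ic}m_c,\qquad \Gamma_l=\frac1n\sum_i\frac{\|b_{il}\|^2}{2^l\rho_{il}},$$

with $0/0=0$. The definition of $k_i$ gives $\sum_l2^l\rho_{il}\le3$. With $L=\lceil\log_2(4/v)\rceil$, Markov's inequality gives $\sum_{l>L}\rho_{il}\le v/4$.

We have $v=\frac1n\sum_{i,c}X_{ic}\langle\varphi_i,m_c\rangle$, and also $v=\frac1n\sum_{i,c}X_{ic}\|m_c\|^2$. By Cauchy–Schwarz, the pairs $(i,c)$ in levels $l>L$ contribute at most $\sqrt{(v/4)\,v}=v/2$ to the first sum. A second application gives

$$\frac v2\le\frac1n\sum_i\sum_{l\le L}\langle\varphi_i,b_{il}\rangle\le\sqrt3\,\Big(\sum_{l\le L}\Gamma_l\Big)^{1/2}.$$

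Fix $l$ with $\Gamma_l\ge v^2/(12(L+1))$, and set

$$U_{ci}=\frac{X_{ic}}{2^{l+1}ns_c}\ \text{ if }c\in\mathcal C_{il},\qquad U_{ci}=0\ \text{ otherwise}.$$

Every row sums to at most one. Column $i$ has maximum at most $k_i/(2n)$. After a remainder column is added, the width is at most $k/2+1\le k$.

Column $i$ has mass $\rho_{il}/(2^{l+1}n)$ and weighted feature sum $b_{il}/(2^{l+1}n)$. Hence $V(U)\ge\Gamma_l/2$, as required. ∎

### 3.5 Discretization

**Lemma 3.** *Assign the points independently according to the rows of a soft $k$-clustering $Y$. The resulting partition $\hat Y$ satisfies $\mathbb EV(\hat Y)\ge V(Y)$ and $\mathbb ER(\hat Y)\le R(Y)+8k/n$.*

**Proof.** The first bound follows from convexity. For the second, fix a nonzero column $y$. Let $u$ be its $\psi$-centroid, $\mu=\sum_iy_i$, and $I$ the sampled cluster. Then

$$nR(\mathbf 1_I)=\sum_{i\in I}\big(2\langle\psi_i,u\rangle-\|u\|^2\big)+\frac{\|\sum_{i\in I}(\psi_i-u)\|^2}{|I|}.$$

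The first term has expectation $nR(y)$. The numerator of the second has expectation at most $2\mu$, so the event $|I|\ge\mu/2$ contributes at most $4$. On the complementary event, the second term is at most $2|I|\le\mu$. That event has probability at most $4/\mu$ by Chebyshev's inequality. ∎

Thus Theorem 1 holds for partitions, in expectation, with an additive loss of $8\lambda k/n$.

For Theorem 2 one can instead use the procedure in the proof of [2, Theorem 7]. For fixed centers, it turns a fair fractional assignment into an integral one of no larger cost that violates each constraint by at most $4a+3$ points. With the centroids of $Y$ as centers, $V$ does not decrease.

## 4 Theoretical Analysis

We now show that these guarantees are optimal. For an objective $F$ and $\delta'<\delta$, let $\mathrm{Gap}(F;\delta,\delta')$ be the problem of distinguishing two cases:

- **Yes:** some partition into at most $k$ clusters has $F\ge\delta$.
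- **No:** every soft $k$-clustering has $F\le\delta'$.

The statements below apply whenever their $\delta'$ is smaller than $\delta$.

**Theorem 3.** *Fix rationals $\lambda\ge1$ and $0<\delta\le1/10$.*

1. *With any number of attributes, $\mathrm{Gap}(F_\lambda;\delta,C\delta/\tau(\lambda/\delta))$ is NP-hard.*
2. *With one attribute, $\mathrm{Gap}(F_\lambda;\delta,C\delta/\tau(1/\delta))$ is NP-hard.*

**Theorem 4.** *For every $0<\delta\le1/10$ there is a constant $\lambda_0$ such that $\mathrm{Gap}(F_{\lambda_0};\delta,C\delta^2/\log(1/\delta))$ is NP-hard, even if the partition in the Yes case is perfectly fair. In particular, when a perfectly fair partition explains $\delta$, it is NP-hard to find a perfectly fair soft $k$-clustering that explains more than $C\delta^2/\log(1/\delta)$.*

**Proof.** See Appendices A–D. ∎

The hard instances have $K_{ii}\le1$ and $k/n\to0$. The loss in Lemma 3 therefore vanishes on them, and the bounds of Theorems 1 and 3 also match for partitions.

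Both theorems come from one reduction. Fairness forces a cluster that takes a geometrically useful set of points to take certain light auxiliary points as well. Useful sets with inconsistent labels compete for the same auxiliary points. A regularizer can detect $D$-fold competition once $\lambda/\delta\ge D^{O(D)}$, which produces $\tau$. Perfect fairness detects competition of any constant order.

## 5 Conclusion

We determined the approximability of fair kernel k-means, up to constants, in the four regimes of Table 1. The results give a computational reason to use the regularizer of [1] when there are many attributes, and to use the constraint when there is one.

Some limitations remain. The running times are polynomial only for fixed $\delta$, and we make no claim of practical speed. The lower bounds for overlapping groups use a number of attributes that grows with $n$. We do not know the thresholds for two attributes, or whether the factor $(1-\beta)^2$ in Theorem 2 is optimal.

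## A The Common Reduction

### A.1 Label Cover

A Label Cover instance is a simple biregular bipartite graph with a map $\pi_{vw}$ from left labels to right labels on each edge. A labeling satisfies the edge $vw$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$. We use the following consequence of the PCP theorem and parallel repetition [17, 18].

*For every integer $D\ge2$, it is NP-hard to distinguish satisfiable instances (Yes) from instances in which every labeling satisfies less than a $1/D^2$ fraction of the edges (No). This holds with alphabet sizes and degrees at most $D^{O(1)}$.*

Let there be $N$ left vertices and $A\ge2$ left labels. By taking disjoint copies, we assume that $N$ is as large as needed in terms of all other parameters. Constants in $O(N)$ and $O(1/N)$ may depend on those parameters.

A *pair* $(v,\alpha)$ is a left vertex with a label. As in [19], two distinct pairs *conflict* if they have the same vertex, or if they project to different labels at a common neighbor. Each pair conflicts with $D^{O(1)}$ others.

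In the No case, **any set of pairs involving at least $N/D$ vertices contains $D$ pairwise conflicting pairs.** Suppose not, and keep one label for each involved vertex. Then each right vertex receives fewer than $D$ distinct projections. Giving it the most frequent one satisfies at least a $1/D^2$ fraction of all edges, a contradiction.

### A.2 Sites

A *gadget* has $P$ *cells* and, for each label, $J$ disjoint nonempty sets of cells called *lines*. Lines with different labels share at most one cell, and are regarded as distinct objects. Give each left vertex its own copy of the gadget, so that each line belongs to one pair.

Fix $h\ge D$. A *clique* is a set of between $2$ and $h$ lines whose pairs are distinct and pairwise conflicting. Using cliques as packing constraints follows [20]. For a cell or clique $z$, write $\ell\sim z$ if $z$ is a cell of $\ell$ or a clique containing $\ell$. Let $d_z$ be the number of such lines.

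There is an integer $B=(PD)^{O(h)}$, with $B\ge\max(4,P,A,h)$, such that each line is incident with at most $B$ cells and cliques, and there are at most $BN$ cells, lines and cliques in total. Note that $d_z\le B$. Put $\omega=1/(20B)$.

The *sites* are the following, with masses $m_z$:

- the cells, of mass $1$;
- the lines and the cliques, of mass $\omega$;
- one further site $*$, of mass $\omega N$.

The total mass $S$ lies in $[PN,1.1PN]$.

A cluster is now a vector $y\in[0,1]^{\text{sites}}$, of mass $|y|=\sum_zm_zy_z$. For each cell or clique $z$, put

$$\hat y_z=\sum_{\ell\sim z}y_\ell,\qquad r_z(y)=y_z-\hat y_z+(d_z-1)y_* .$$

Then $r(\mathbf 1)=0$. For a parameter $\chi\in\{0,1\}$, define

$$Q(y)=\sum_{\text{cells }x}y_x^2-\chi\sum_v\Big(\sum_{\ell\text{ of }v}y_\ell\Big)^2-B^4\|r(y)\|^2.$$

Set $k=JN+1$. For at most $k$ nonzero clusters $y^j$ summing to $\mathbf 1$, let

$$\mathrm{Val}=\frac1S\Big(\sum_j\frac{Q(y^j)}{|y^j|}-\frac{Q(\mathbf 1)}S\Big).$$

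The term with $Q(\mathbf 1)$ changes Val by $O(1/N)$. Appendix D turns Val into $F_\lambda$.

### A.3 The Yes Case

Take a satisfying labeling. For each line $\ell$ of a chosen pair, form a cluster from the site $\ell$ and all sites incident with it. These $JN$ clusters are disjoint, because chosen pairs do not conflict. Each has $r=0$ and mass at most $|\ell|+0.1$, where $|\ell|$ is the number of cells of $\ell$.

The remaining sites form the last cluster, which has $r=0$ by linearity. Its mass is at least $\omega N$ and its $Q$ is at least $-O(N)$. It therefore lowers Val by at most $O(1/N)$.

### A.4 The No Case

Fix $M\le D$. Call a cluster *tame* if $|y|\le M$ and $B^4\|r(y)\|^2\le|y|$.

Every cluster has $\sum_xy_x^2\le|y|$, and so $Q(y)\le|y|$. A non-tame cluster of mass at most $M$ has $Q<0$. At most $S/M$ clusters have larger mass. Hence

$$\mathrm{Val}\le\frac1M+\frac1S\sum_{j\text{ tame}}\frac{Q(y^j)}{|y^j|}+O(1/N).\tag{3}$$

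Since $y_x\le|y|$ for cells, any set $\mathcal Z$ of cells satisfies

$$\sum_j\sum_{x\in\mathcal Z}(y^j_x)^2/|y^j|\le|\mathcal Z|.\tag{4}$$

Let $y$ be tame and put $e_z=y_z-\hat y_z$. We have $y_*\le|y|/(\omega N)$, so for large $N$,

$$\sum_z(d_z-1)^2y_*^2\le\frac{B^3|y|^2}{\omega^2N}\le\frac{|y|}{B^4}.$$

It follows that

$$\|e\|\le2\sqrt{|y|}/B^2\le1/B.\tag{5}$$

Let $b_{v\alpha}$ be the maximum of $y_\ell$ over tame clusters $y$ and lines $\ell$ of the pair $(v,\alpha)$, or $0$ if there is no tame cluster. Call $v$ *good* if $b_{v\alpha}\le2/D$ for all $\alpha$, and *bad* otherwise.

**Lemma 4.** *The sum of $b_{v\alpha}$ over any set of at most $h$ pairwise conflicting pairs is at most $2$. In the No case, fewer than $N/D$ vertices are bad.*

**Proof.** The claim is trivial for one pair. Otherwise choose a maximizing line and cluster for each pair. The lines form a clique $z$. By (5), each chosen cluster has $y_z\ge\hat y_z-1/B$. Summing over the at most $h$ distinct chosen clusters gives $1\ge\sum b_{v\alpha}-h/B$.

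In particular, the pairs with $b_{v\alpha}>2/D$ do not include $D$ pairwise conflicting ones. Section A.1 gives the second claim. ∎

## B A Gadget for the Regularizer

The cells are two copies of $\mathbb Z_A$. The lines of label $\alpha$ join $i$ in the first copy to $i+\alpha$ in the second. Thus $P=2A$ and $J=A$. Take $h=M=D$ and $\chi=1$, so that $B=D^{O(D)}$.

**Lemma 5.** *In the Yes case, the clustering of Section A.3 has $\mathrm{Val}\ge1/5$. In the No case, every clustering has $\mathrm{Val}\le8/D$.*

**Proof.** Each line cluster has $Q=2-1=1$ and mass at most $2.1$. So in the Yes case, $\mathrm{Val}\ge1/(2.1\cdot2.2)-O(1/N)\ge1/5$.

In the No case, the cells of bad vertices contribute at most $1/D$ to (3), by (4). Discard the negative terms of $Q$ that belong to bad vertices, and discard $-B^4\|r\|^2$. Fix a tame cluster, and let all sums below range over good vertices. By (5),

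$$\sum_xy_x^2\le\sum_x\hat y_x^2+2\sum_xy_xe_x\le\sum_x\hat y_x^2+\frac{2|y|}B .$$

Each line has two cells, and two lines share at most one. Therefore

$$\sum_x\hat y_x^2-\sum_v\Big(\sum_{\ell\text{ of }v}y_\ell\Big)^2\le\sum_\ell y_\ell^2\le\frac12\sum_x\hat y_x\min\Big(\hat y_x,\frac2D\Big)\le\sum_x\Big(\frac{2y_x}D+2e_x^2\Big).$$

The last step holds because either $\hat y_x\le2y_x$ or $\hat y_x\le2|e_x|$.

After division by $|y|$, the cluster contributes at most $2/B+2/D+8/B^4\le5/D$. Since $k\le S$, (3) gives $\mathrm{Val}\le7/D+O(1/N)\le8/D$. ∎

## C A Gadget for Perfect Fairness

Fix an integer $L\ge1$ and put $\kappa=2^{-L}$. Take

$$D=8\kappa^{-4},\qquad M=\kappa^{-2},\qquad h=\max(D,A),\qquad\chi=0.$$

The cells are $\{0,\dots,2^L-1\}^A$. For $0\le s<L$, let $I_s=\{2^s,\dots,2^{s+1}-1\}$. A line of label $\alpha$ and *scale* $s$ lets coordinate $\alpha$ range over $I_s$ and fixes all other coordinates. It has $2^s$ cells, and $J=L\kappa P$. The $L$ scales are what produce the logarithm in Theorem 4.

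**Lemma 6.** *In the Yes case, the clustering of Section A.3 has $\mathrm{Val}\ge L\kappa/2$. In the No case, every clustering has $\mathrm{Val}\le100L\kappa^2$.*

**Proof.** Each line cluster has $Q(y)/|y|\ge1/1.1$. So in the Yes case, $\mathrm{Val}\ge L\kappa/1.21-O(1/N)\ge L\kappa/2$. We turn to the No case.

*Exceptional cells.* For a cell $x$ of a good vertex $v$, put

$$\rho_s(x)=\sum_\alpha b_{v\alpha}\,1[x_\alpha\in I_s].$$

Since $h\ge A$, Lemma 4 gives $\sum_\alpha b_{v\alpha}\le2$. For a uniformly random cell of $v$, the coordinates are independent. Thus $\rho_s$ has mean at most $2\kappa2^s$ and variance at most $(4/D)\kappa2^s$.

By Chebyshev's inequality, the fraction of cells with $\rho_s(x)>3\kappa2^s$ for some $s$ is at most $\sum_s4/(D\kappa2^s)\le\kappa^3$. Call these cells, and all cells of bad vertices, *exceptional*. By (4), they contribute at most $\kappa^3+1/D\le\kappa^2$ to (3).

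*Other cells.* Fix a tame cluster. Call a non-exceptional cell *heavy* if $y_x>\kappa$. The other non-exceptional cells contribute at most $\kappa|y|$ to $\sum_xy_x^2$. There are at most $M/\kappa=\kappa^{-3}$ heavy cells, and we may assume that there is at least one.

Let $\mathcal L$ be the set of lines with exactly one heavy cell. For a heavy cell $x$, let $c_{xs}$ be the sum of $y_\ell$ over the lines $\ell\in\mathcal L$ of scale $s$ through $x$. Put $c_x=\sum_sc_{xs}$.

Two cells lie on at most one common line. So at most $\kappa^{-3}$ lines through $x$ lie outside $\mathcal L$, and each has $y_\ell\le2/D$. With (5), this gives

$$c_x\ge y_x-\frac1B-\frac{2\kappa^{-3}}D\ge y_x-\frac\kappa2\ge\frac{y_x}2 .$$

Also $c_{xs}\le\rho_s(x)\le3\kappa2^s$, so

$$c_x^2\le2\sum_sc_{xs}\sum_{s'\le s}c_{xs'}\le12\kappa\sum_s2^sc_{xs}.$$

Summing over heavy cells yields

$$\sum_{x\text{ heavy}}y_x^2\le48\kappa\sum_{\ell\in\mathcal L}|\ell|\,y_\ell .$$

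The last sum is at most the sum of $\hat y_x$ over the cells covered by $\mathcal L$. There are at most $\kappa^{-3}P\le B^2$ such cells. By (5) and $|y|\ge\kappa\ge4/B^2$, that sum is at most $|y|+B\|e\|\le2|y|$.

So the non-exceptional cells contribute at most $97\kappa$ to $Q(y)/|y|$. Since $k/S\le L\kappa+O(1/N)$, (3) gives

$$\mathrm{Val}\le(2+97L)\kappa^2+O(1/N)\le100L\kappa^2.\qquad∎$$

## D Proofs of Theorems 3 and 4

Use the variables $u_z=m_zy_z$, and write

$$Q(y)=u^TEu-\|Wu\|^2.$$

Here $E$ is the diagonal indicator matrix of the cells. The rows of $W$ are the forms $B^2r_z$ and, if $\chi=1$, the forms $\sum_{\ell\text{ of }v}y_\ell$. The entries of $W$ are multiples of $1/N$. Its absolute row and column sums are at most $H=60B^5$, so its operator norm is at most $H$.

Replace each site $z$ by $qm_z/\omega$ data points, where $q$ is a multiple of $N$ specified below. Then $k/n=O(1/N)$. A soft clustering of the points induces clusters $y^j$ of sites, by averaging within each site. A matrix $\Gamma\succeq0$ indexed by sites defines a kernel on the points, for which

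$$V(Y)=[\Gamma]:=\frac1S\Big(\sum_j\frac{(u^j)^T\Gamma u^j}{|y^j|}-\frac{m^T\Gamma m}S\Big).$$

The bracket is linear in $\Gamma$, and $\mathrm{Val}=[E]-[W^TW]$.

### D.1 Many Attributes

**Lemma 7.** *For every fixed integer $H'\ge H$, one can construct polynomially many binary attributes such that $R(Y)\ge[W^TW]/(2H'^2)$ for every soft clustering $Y$. Equality holds for partitions that keep each site whole.*

**Proof.** Let $q=2H'N$. Number the points of each site by residues modulo $q$, using each residue equally often.

Let $\sigma$ range over the rows of a Sylvester–Hadamard matrix, restricted to as many columns as $W$ has rows. The average of $\sigma\sigma^T$ is the identity. The vector $f=W^T\sigma/H'$ has entries in $[-1,1]$, and each $q(1+f_z)/2$ is an integer.

For each $\sigma$ and each shift $t\in\mathbb Z_q$, create a binary attribute. A point of site $z$ with residue $i$ belongs to its first group if $(i+t)\bmod q<q(1+f_z)/2$, and to its second group otherwise. Empty groups are omitted, which does not affect $R$.

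For every shift, the population share of the first group is $(1+\langle f,m\rangle/S)/2$. Its share in a given cluster, averaged over shifts, is $(1+\langle f,u\rangle/|y|)/2$. An attribute contributes twice the squared difference of the two shares. By Jensen's inequality over the shifts, the cluster's term in $R$ is at least

$$\frac{|y|}S\cdot\frac12\operatorname*{avg}_\sigma\Big\langle f,\frac u{|y|}-\frac mS\Big\rangle^2=\frac{|y|}{2H'^2S}\Big\|W\Big(\frac u{|y|}-\frac mS\Big)\Big\|^2 .$$

These terms sum to $[W^TW]/(2H'^2)$. If sites are kept whole, the shares do not depend on the shift, so equality holds. ∎

**Proof of Theorem 3, part 1.** Use the gadget of Appendix B, for which $H\le D^{O(D)}$. We can choose $D=\Omega(\tau(\lambda/\delta))$ with $H^2\le\lambda/(10\delta)$. If no $D\ge2$ qualifies, then $\lambda/\delta$ is bounded and the statement is vacuous for large $C$.

Put $H'=\lfloor\sqrt{\lambda/(10\delta)}\rfloor$ and $\theta=\lambda/(2H'^2)$. Then $5\delta\le\theta\le10\delta\le1$. Take the kernel $\Gamma=\theta E$. Lemma 7 gives $F_\lambda\le\theta\,\mathrm{Val}$, with equality for the Yes partition. By Lemma 5, the Yes value is at least $\delta$ and the No value is at most $80\delta/D$. ∎

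**Proof of Theorem 4.** Use the gadget of Appendix C, with the largest $L$ such that $L2^{-L}/2\ge\delta$. Then $L\kappa<4\delta$ and $L=\Theta(\log(1/\delta))$. Take $\Gamma=E$, $H'=H$ and $\lambda_0=2H^2$. Lemma 7 gives $F_{\lambda_0}\le\mathrm{Val}$, with equality for the Yes partition.

Every cluster of that partition has $r=0$. So it has $R=0$, and by Lemma 6 it has $V\ge\delta$. In the No case, Lemma 6 gives $F_{\lambda_0}\le100L\kappa^2\le1600\delta^2/L$. ∎

### D.2 One Attribute

**Proof of Theorem 3, part 2.** We apply the diagonal shift of [1] at the level of sites. Use the gadget of Appendix B, with $D=\Omega(\tau(1/\delta))$ chosen so that $H^2\le1/(15\delta)$. As before, the statement is vacuous if no $D\geq 2$ qualifies.

Let $b=\lceil2\lambda\rceil$, so that $1/3\le\lambda/b\le1/2$. Let $q=bN$, and split each site into $b$ protected groups of equal size. Put $\theta=5\delta$ and

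$$\Gamma=\frac\lambda bI+\theta\,(E-W^TW).$$

Since $\theta H^2\le1/3$, this matrix is positive semidefinite. Its diagonal entries are at most one.

Within any cluster, the squared masses of the $b$ groups of site $z$ sum to at least $u_z^2/b$. Equality holds if the cluster contains all or none of the site. Hence $R(Y)\ge[I]/b$, with equality for the Yes partition. It follows that $F_\lambda\le\theta\,\mathrm{Val}$, again with equality for that partition. By Lemma 5, the Yes value is at least $\delta$ and the No value is at most $40\delta/D$. ∎
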